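# Why Softmax Response Works: Depth and Selective Classification in Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax response (SR) of a deep network remains a good rejection signal after the network has fitted its noisy training labels and become overconfident. We prove this for fully connected ReLU networks in the infinite-width (neural tangent) limit, trained by gradient flow on the unregularized cross-entropy. The inputs lie on a sphere, and balls of radius $r$ have probability $O(r^s)$ for some $s>1$. The conditional label distribution is arbitrary.

If the depth $L$ and the sample size $m$ satisfy $m^{1/s}\ll L\ll m$, then for two classes the risk-coverage curve of SR converges to the Bayes-optimal curve. For $k$ classes it is asymptotically within a factor $2-2/k$ of that curve, and the factor is tight. A simple replacement for SR attains the optimal curve for every $k$. For two classes and uniform inputs, the depth condition is also necessary. In particular, depth alone can make overfitting benign in a fixed dimension.

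## 1 Introduction

A classifier that errs on one input in ten can still be given a critical task, provided that it can tell which inputs to hand over to someone else. Selective classification studies this ability. When the true class probabilities are known, the best policy is to accept the inputs whose largest probability is highest [5].

For deep networks, Geifman and El-Yaniv [8] showed experimentally that thresholding the largest softmax output, the *softmax response* (SR), is very effective. Later experiments found that it can outperform rejection heads trained for the purpose [7]. Geifman and El-Yaniv noted the lack of a rigorous explanation, and observed that SR need only rank instances correctly. They also expected that optimal coverage would require training the classifier and the rejector together.

The obvious explanation is that cross-entropy training estimates the class probabilities. This argument applies when the test cross-entropy is nearly minimal [17]. Deep networks, however, are often trained until they fit every label, including the noisy ones, and their outputs are overconfident [9]. What needs explaining is why the ranking survives.

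Work on *benign overfitting* shows that fitting noise can be harmless in high dimension [3, 22]. In a fixed dimension, the results for standard kernels are negative. Interpolating regression is inconsistent for the Laplace kernel at every bandwidth [19], and for infinitely wide ReLU networks of every fixed depth [10]. If the depth goes to infinity before the sample size, the ReLU classifier degenerates to a majority vote [18]. Both [10] and [18] recover consistency by designing a different activation function.

In this paper we keep the ReLU and the cross-entropy, work in the infinite-width limit, and let the depth $L$ grow with the sample size $m$. We assume that the inputs lie on a sphere and have dimension at least $s>1$, in the sense of (1) below. For $m^{1/s}\ll L\ll m$ and long enough training, we prove the following.

- The training loss vanishes, yet the rescaled logits, projected onto the simplex, converge to the true class probabilities (Theorem 4.3).
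- At every fixed coverage, the risk of SR is asymptotically at most $2-2/k$ times the optimum over all selective classifiers. The factor is tight, and equals 1 for two classes. The largest projected logit is asymptotically optimal for every $k$, so joint training gives no asymptotic gain in this model (Theorem 5.1).

For two classes and uniform inputs on the $d$-sphere, $d\ge2$, we obtain an exact criterion: the overfitted network attains the optimal curve for every label distribution if and only if $m^{1/d}\ll L\ll m$ (Theorem 6.1).

The mechanism is as follows. Apart from a constant, the kernel of a deep ReLU network consists of a spike of height about $L$ and width about $1/L$, and a tail that decays like the inverse distance. When $L\gg m^{1/s}$, the spike is narrower than the typical gaps between training points, so it stores the noise where test points rarely fall. When $L\ll m$, the tail is strong enough to learn the signal.

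The idea of splitting a kernel into spiky and smooth parts is taken from Haas et al. [10]. Related estimates for deep ReLU kernels appear in [4, 21]. The logarithmic growth of the logits, and the comparison with a scaled separator, come from [20, 12]. The link between multiclass margins and one-hot interpolation appears in [22], and the fact that SR ranks by the top-two gap at large logit scale appears in [13].

## 2 Problem Setting

Let $\mathcal X$ be the unit sphere in $\mathbb R^{d+1}$ and $\mathcal Y=\{1,\dots,k\}$, with $k\ge2$. The sample $S_m=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $P$ in which every class has positive probability. Let $\mu$ be the marginal on $\mathcal X$, and $p(x)$ the vector of conditional class probabilities. The function $p$ need only be measurable. We assume that for some $s>1$ and $C_0<\infty$,

$$\mu\{x':|x'-x|\le r\}\le C_0r^s\qquad\text{for all }x\in\mathcal X,\ r>0.\tag{1}$$

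This holds for every bounded density on a compact smooth submanifold of dimension $s\ge2$.

A selective classifier is a pair $(f,g)$, where $f:\mathcal X\to\mathcal Y$ and $g(x)\in[0,1]$ is the probability of accepting $x$. Its *coverage* is $\mathbb E g(X)$, and its *risk* is $\mathbb E[\mathbf 1\{f(X)\ne Y\}g(X)]/\mathbb E g(X)$. Given $f$ and a confidence-rate function $\kappa$, let $R_\kappa(c)$ be the risk of accepting the mass $c\in(0,1]$ on which $\kappa$ is largest, with ties broken at random. Let $R^*(c)$ be the least risk of any pair with coverage $c$.

Our model is a fully connected ReLU network without biases, with $L\ge2$ hidden layers, all layers trained, in the infinite-width limit of [11, 1]. Its tangent kernel depends on $\rho=\langle x,x'\rangle$. Put

$$F(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad \rho_0=\rho,\qquad\rho_{l+1}=F(\rho_l),$$

so that $F'(\cos\theta)=1-\theta/\pi$. The kernel is

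$$K(\rho)=K_L(\rho)=\sum_{l=0}^L\rho_l\prod_{j=l}^{L-1}F'(\rho_j).\tag{2}$$

The logits $z_t:\mathcal X\to\mathbb R^k$ follow gradient flow on the summed cross-entropy:

$$\frac{d}{dt}z_t(x)=\sum_{i=1}^mK(\langle x,x_i\rangle)\big(e_{y_i}-\operatorname{softmax}(z_t(x_i))\big).\tag{3}$$

Here $e_y$ is the $y$th basis vector. The initial function is independent of $S_m$ and satisfies $\sup_x\mathbb E e^{2|z_0(x)|}\le C_0$. This covers both the Gaussian and the zero initialization. All our results concern (2) and (3).

The classifier is $f(x)=\arg\max_j z_{t,j}(x)$, and $\mathrm{SR}(x)=\max_j\operatorname{softmax}(z_t(x))_j$. The depth $L$ and the training time $t$ depend on $m$, and limits are taken as $m\to\infty$. Writing $a\ll b$ for $a/b\to0$, our main regime is

$$m^{1/s}\ll L\ll m,\qquad Lt\to\infty.\tag{4}$$

There is no upper limit on $t$.

Constants $C$, and those hidden in $\asymp$, never depend on $m$, $L$ or $t$. We write $\mathbb E_X$ for the average over a test point with the network fixed, and $u_{(1)}\ge u_{(2)}$ for the two largest coordinates of a vector $u$. The norm of the reproducing kernel Hilbert space $\mathcal H$ of $K$ is $\|\cdot\|$, and $\|v\|^2=\sum_j\|v_j\|^2$ on $\mathcal H^k$.

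## 3 The Kernel of a Deep Network

The Taylor coefficients of $F$ and of $F'$ are nonnegative and sum to one. Hence $K(\rho)=\sum_{n\ge0}a_n\rho^n$ on $[-1,1]$, with $a_n\ge0$ and $K(1)=L+1$. Define

$$\sigma=K(1)-K(0),\qquad U(N)=\sum_{1\le n\le N}a_n,\qquad T(N)=\sum_{n\ge N}a_n,\qquad\gamma=\frac{m^{1/s}}L .$$

**Lemma 3.1.** *For all integers $L\ge2$ and $N\ge1$:*

*(a) $a_0\asymp L$ and $\sigma\asymp L$.*

*(b) $U(N)\le C\sqrt N$, $\ T(N)\asymp L^2/(L+\sqrt N)$, and $\sigma/T(N)\le1+C\sqrt N/L$.*

*(c) The norm in $\mathcal H$ of any fixed polynomial is bounded uniformly over $L\ge4$.*

**Proof.** Let $\rho=\cos\theta$ with $0<\theta\le\pi/2$, and put $\theta_l=\arccos\rho_l$ and $u=1/\theta$. The formula for $F$ gives $0<\theta_{l+1}<\theta_l$ and

$$\theta_{l+1}=\theta_l-\frac{\theta_l^2}{3\pi}+O(\theta_l^3).$$

By continuity, $1/\theta_{l+1}-1/\theta_l\asymp1$ on the whole range. Thus $\theta_l\asymp1/(l+u)$ and $\sum_l\theta_l^2\le C$. Also $\log F'(\rho_j)=3\log(\theta_{j+1}/\theta_j)+O(\theta_j^2)$, so

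$$D_{l,r}:=\prod_{j=l}^{r-1}F'(\rho_j)\asymp\Big(\frac{l+u}{r+u}\Big)^3 .$$

For $l\ge1$ we have $\rho_l\in[1/\pi,1]$. Taking $\theta=\pi/2$ in (2) therefore gives $a_0\asymp L$.

Since $d\rho_l/d\rho=D_{0,l}$,

$$K'(\rho)=(L+1)D_{0,L}+\sum_{j=0}^{L-1}\frac{F''(\rho_j)}{F'(\rho_j)}\,D_{0,j}\sum_{l=0}^j\rho_lD_{l,L}.$$

Here $F''(\rho_j)/F'(\rho_j)\asymp j+u$. For $j\ge1$ the $j$th summand is of order $j(j+u)u^3/(L+u)^3$. These summands add up to order $L^2u^3/(L+u)^2$, and the two remaining terms are at most of that order. Multiplying by $\sin\theta$ gives

$$-\frac d{d\theta}K(\cos\theta)\asymp\frac{L^2}{(1+L\theta)^2}.\tag{5}$$

Integration yields

$$K(1)-K(\cos\theta)\asymp\frac{L^2\theta}{1+L\theta},\qquad K(\cos\theta)-K(0)\le\frac C\theta.\tag{6}$$

In particular $\sigma\asymp L$.

For $\theta=N^{-1/2}$ we have $1/2\le\cos^N\theta\le e^{-1/2}$, so (6) gives the upper bounds on $U(N)$ and $T(N)$. For the lower bound, first let $N\ge L^2$. We have $\sum_{n<N}na_n\le\sum_{1\le n<N}T(n)\le CL^2\sqrt N$. Taking $\theta=\epsilon/\sqrt N$ with $\epsilon\le1$,

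$$\frac{\epsilon L^2}{C\sqrt N}\le K(1)-K(\cos\theta)\le T(N)+\frac{\theta^2}2\sum_{n<N}na_n\le T(N)+\frac{C\epsilon^2L^2}{\sqrt N}.$$

A small constant $\epsilon$ proves the bound. For $N<L^2$, use $T(N)\ge T(L^2)$. The last claim of (b) follows from $\sigma-T(N)\le C\min(L,\sqrt N)$.

For (c), write $\succeq$ for domination of Taylor coefficients, and let $\bar\rho=F(F(0))$. Dropping the first two terms of (2) and expanding around $\bar\rho$ gives

$$K_L\succeq K_{L-2}\circ F\circ F\succeq K_{L-2}(\bar\rho)+K_{L-2}'(\bar\rho)\,(F\circ F-\bar\rho)\succeq C^{-1}F\circ F,$$

where the last step uses (a) and (5). The linear coefficient and all even coefficients of $F$ are positive. So all coefficients of the product $F\cdot F$ are positive, and hence so are those of $F\circ F$. Thus $a_n\ge b_n>0$ with $b_n$ independent of $L$. A homogeneous polynomial of degree $n$ belongs to the space of the kernel $b_n\rho^n$, and its norm in $\mathcal H$ is no larger. ∎

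The next lemma shows that storing a label costs at most about $1/\sigma$ in squared norm when $\gamma$ is small. The difficulty is that some training points are much closer together than the width of the spike. We handle this by assigning each point its own scale. Let $\rho_{ij}=\langle x_i,x_j\rangle$ and $\mathbf K=(K(\rho_{ij}))_{i,j}$.

**Lemma 3.2.** *Under (1), $\mathbf K$ is almost surely invertible. There are random variables $V_i\ge0$ with $\mathbb EV_i\le C(\sqrt\gamma+\gamma)$ such that, as quadratic forms,*

$$\sigma\mathbf K^{-1}\le\operatorname{diag}(1+V_i).$$

**Proof.** Let $u_{ij}=m^{1/s}\min(|x_i-x_j|,|x_i+x_j|)$. These numbers obey the triangle inequality, are almost surely positive for $i\ne j$, and satisfy $|\rho_{ij}|\le\exp(-u_{ij}^2m^{-2/s}/2)$.

Put $\omega(u)=(1+u)^{-s-1}$ and $\chi(u)=\omega(u)/u$. For $i\neq j$, (1) gives $\Pr\{u_{ij}\le u\mid x_i\}\le2C_0u^s/m$. Since $s>1$, it follows that $\mathbb E[\omega(u_{ij})+\chi(u_{ij})\mid x_i]\le C/m$.

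For a parameter $H>0$, define

$$W_i=1+H\sum_{j=1}^m\omega(u_{ij})\sum_{l\ne j}\chi(u_{jl}).$$

Then

$$W_i\ge H\sum_{l\ne i}\chi(u_{il}),\qquad W_j\ge\omega(u_{ij})W_i,\qquad\mathbb EW_i\le1+CH.\tag{7}$$

The first bound keeps only the term $j=i$, and the second follows from the triangle inequality. For the third, the terms with $j=i$ or $l=i$ have total expectation at most $CH$. In the other terms, integrate over $x_l$ and then over $x_j$.

Let $N_i=\lceil m^{2/s}W_i^2\rceil$ and $T_i=T(N_i)$, and fix $\beta\in\mathbb R^m$. In the form $\sum_{i,j}\beta_i\beta_j\rho_{ij}^n$, the block indexed by $\{i:N_i>n\}$ is nonnegative. Drop it, multiply by $a_n$, and sum over $n$. A pair $i\ne j$ remains only when $n\ge\min(N_i,N_j)$. Therefore

$$\beta^\top\mathbf K\beta\ge\sum_iT_i\beta_i^2-\sum_{i\ne j}E_{ij}\sqrt{T_iT_j}\,|\beta_i\beta_j|,$$

where

$$E_{ij}=\sqrt{\frac{\max(T_i,T_j)}{\min(T_i,T_j)}}\ \exp\Big(-\tfrac12u_{ij}^2\min(W_i,W_j)^2\Big).$$

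By Lemma 3.1(b) and (7), the square root is at most $C\omega(u_{ij})^{-1/2}$. For $W\ge1$ we have $e^{-u^2W^2/2}\le e^{-u^2/4}/(uW)$. Using (7) again,

$$E_{ij}\le\frac{C\omega(u_{ij})^{-3/2}e^{-u_{ij}^2/4}}{u_{ij}W_i}\le\frac{C_1\chi(u_{ij})}{W_i},$$

with $C_1$ independent of $H$. The symmetric matrix $E$, with zero diagonal, thus has row sums and operator norm at most $C_1/H$.

Take $\eta=\min(1/2,\sqrt\gamma)$ and $H=C_1/\eta$. Then $\mathbf K\ge(1-\eta)\operatorname{diag}(T_i)$, so we may set $1+V_i=(1+2\eta)\sigma/T_i$. Lemma 3.1(b) gives $\sigma/T_i\le1+C\gamma W_i$. Hence $\mathbb EV_i\le2\eta+C\gamma/\eta\le C(\sqrt\gamma+\gamma)$. ∎

We will also split the kernel at a degree $N$. Write $K=a_0+A+B$, where $A$ contains the degrees $1,\dots,N$ and $B$ contains the higher ones. Every $v\in\mathcal H^k$ then decomposes as $v=b+v^A+v^B$, with $b$ constant and $\|v^A\|_A^2+\|v^B\|_B^2\le\|v\|^2$ in the norms of these two kernels. By (1),

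$$\sup_x\int|\langle x,x'\rangle|^n\,d\mu(x')\le Cn^{-s/2}\qquad(n\ge1).\tag{8}$$

The reproducing property, and Schur's test for the integral operator of $B$, give

$$\sup_x|v^A(x)|^2\le U(N)\|v\|^2,\qquad\mathbb E_X|v^B|^2\le C\|v\|^2\sum_{n>N}a_nn^{-s/2}.\tag{9}$$

## 4 The Logits of an Overfitted Network

Although the network is trained with cross-entropy, its test behavior is governed by the *sparsemax loss* of [14],

$$\ell(u,y)=\max_{q\in\Delta_k}\big\{\langle q,u\rangle-\tfrac12|q|^2\big\}-u_y+\tfrac12 .$$

Here $\Delta_k$ is the probability simplex. The maximizer is the Euclidean projection $\Pi(u)$ of $u$ onto $\Delta_k$. The loss is $\sqrt2$-Lipschitz, is unchanged by adding a constant to all coordinates, and satisfies $\ell(u,y)\ge u_{(1)}-u_y\ge0$.

Let $\mathcal L(v)=\mathbb E_P\,\ell(v(X),Y)$ and $\Gamma=\mathbb E_X(1-|p|^2)$. The maximized expression is strongly concave in $q$. Comparing its values at $\Pi(v(x))$ and at $p(x)$ gives

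$$2\mathcal L(v)\ge\Gamma+\mathbb E_X|\Pi(v)-p|^2.\tag{10}$$

For $\tau>0$, put $\|v\|_\tau=\sqrt{\tau/m}\,\|v\|$. Define the margins of $v$ and their average shortfall by

$$\operatorname{mar}_i(v)=v_{y_i}(x_i)-\max_{j\ne y_i}v_j(x_i),\qquad\xi(v)=\frac1m\sum_i\big(1-\operatorname{mar}_i(v)\big)_+ .$$

Given a fixed polynomial $q\in\mathcal H^k$, add to it the minimum-norm interpolant of the residuals $e_{y_i}-q(x_i)$. The resulting function $v^\circ$ has all margins equal to 1, and Lemma 3.2 gives

$$\|v^\circ\|_\sigma\le\|q\|_\sigma+\Big(\frac1m\sum_i|e_{y_i}-q(x_i)|^2(1+V_i)\Big)^{1/2}.\tag{11}$$

If $\gamma\to0$, the average in (11) converges in probability to $\Gamma+\mathbb E_X|p-q|^2$. The next lemma is a converse with the same leading constant.

**Lemma 4.1.** *Assume (1) and $\gamma\to0$, and fix $M$. Uniformly over $v\in\mathcal H^k$ with $\|v\|_\sigma\le M$ and $\xi(v)\le M$,*

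$$\mathcal L(v)\le\tfrac12\|v\|_\sigma^2+\xi(v)+o_P(1).$$

**Proof.** Split the kernel at $N=\lceil Lm^{1/s}\rceil$, and let $u=b+v^A$. By (9) and Lemma 3.1,

$$\sup|v^A|^2\le U(N)\,M^2m/\sigma\le Cm\sqrt\gamma,\qquad\mathbb E_X|v^B|^2\le CmN^{-s/2}\le C\gamma^{s/2}.$$

Hence $\mathcal L(v)\le\mathcal L(u)+o(1)$.

We first bound the training loss of $u$. Let $q_i=\Pi(u(x_i))$ and $r_i=e_{y_i}-q_i$. Then

$$\langle r_i,v(x_i)\rangle\ge(1-q_{i,y_i})-\big(1-\operatorname{mar}_i(v)\big)_+ .$$

Since $\ell(u(x_i),y_i)=-\langle r_i,u(x_i)\rangle+\frac12(1-|q_i|^2)$ and $u=v-v^B$, we get

$$\ell(u(x_i),y_i)\le\langle r_i,v^B(x_i)\rangle-\tfrac12|r_i|^2+\big(1-\operatorname{mar}_i(v)\big)_+ .$$

The reproducing property gives

$$\sum_i\langle r_i,v^B(x_i)\rangle\le\frac\sigma2\|v^B\|_B^2+\frac1{2\sigma}\sum_{i,j}\langle r_i,r_j\rangle B(\rho_{ij}).$$

Now $|B(\rho)|\le\sigma|\rho|^N$ and $|r_i|^2\le2$. The diagonal terms are absorbed by $-\frac12\sum_i|r_i|^2$, leaving

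$$\frac1m\sum_i\ell(u(x_i),y_i)\le\tfrac12\|v\|_\sigma^2+\xi(v)+\frac1m\sum_{i\ne j}|\rho_{ij}|^N.\tag{12}$$

The last term does not depend on $v$, and by (8) its expectation is at most $C\gamma^{s/2}$.

It remains to pass to the population. We may center $b$ so that its coordinates sum to zero. With probability tending to one, the right side of (12) is bounded by a constant and every class occupies a constant fraction of the sample. Then $\ell(u,y)\ge u_{(1)}-u_y$ implies $|b|\le C(1+\sqrt m\,\gamma^{1/4})$. So $u$ lies in the nonrandom class $\mathcal U$ defined by this bound and by $\|v^A\|_A^2\le M^2m/\sigma$.

Maurer's inequality [16] states that for $J$-Lipschitz functions $h_i$ and independent random signs,

$$\mathbb E\sup_u\sum_i\varepsilon_ih_i(u(x_i))\le\sqrt2J\ \mathbb E\sup_u\sum_{i,j}\varepsilon_{ij}u_j(x_i).$$

Together with symmetrization and Cauchy–Schwarz, it gives

$$\mathbb E\sup_{u\in\mathcal U}\Big(\mathcal L(u)-\frac1m\sum_i\ell(u(x_i),y_i)\Big)\le C\,\frac{\sup|b|+\sqrt{U(N)M^2m/\sigma}}{\sqrt m}\le C(m^{-1/2}+\gamma^{1/4}).$$

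The supremum is nonnegative, because $\ell(0,y)$ does not depend on $y$. Markov's inequality completes the proof. ∎

We now turn to training. Let $w_t=z_t-z_0$, and let $\Lambda(w)$ be the summed cross-entropy of $z_0+w$. Then (3) reads $\dot w_t=-\nabla\Lambda(w_t)$ in $\mathcal H^k$. Put $Z=\frac km\sum_ie^{2|z_0(x_i)|}$, which is $O_P(1)$. The following lemma is deterministic.

**Lemma 4.2.** *Let $\tau>0$, and measure time by $\lambda=\log(1+\tau t)$. Let $v^\circ\in\mathcal H^k$ have all margins at least 1, and put $\nu=\|v^\circ\|_\tau$. For $\lambda\ge1$:*

*(a) $\|w_t-\lambda v^\circ\|_\tau^2+2\tau t\,\Lambda(w_t)/m\le\lambda^2\nu^2+2Z$.*

*(b) $\xi(w_t/\lambda)\le(2\log\lambda+\nu^2+3Z)/\lambda$.*

*(c) Suppose that $\|w_t/\lambda\|_\tau^2\ge\Gamma_0\ge0$ for all $\lambda\ge\lambda_1$, where $\lambda_1\geq 1$. Then for these $\lambda$,*

$$\big(\|w_t/\lambda\|_\tau-\nu\big)^2\le\nu^2-\Gamma_0+\frac{\Gamma_0\lambda_1+2Z(1+\log\lambda)}\lambda .$$

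**Proof.** (a) For fixed $v$, convexity gives $\frac d{dt}\frac12\|w_t-v\|^2\le\Lambda(v)-\Lambda(w_t)$. The loss decreases along the flow, so

$$\|w_t-v\|^2+2t\Lambda(w_t)\le\|v\|^2+2t\Lambda(v).$$

Take $v=\lambda v^\circ$, use $\Lambda(\lambda v^\circ)\le mZe^{-\lambda}$, and multiply by $\tau/m$.

(b) For $a\ge0$ and real $u$, Bernoulli's inequality gives

$$(a-u)_+\le\log(1+e^{a-u})\le e^a\log(1+e^{-u}).$$

For $u=\operatorname{mar}_i(z_t)$, the last logarithm is at most the loss of the $i$th example. Also $\operatorname{mar}_i(w_t)\ge\operatorname{mar}_i(z_t)-2|z_0(x_i)|$. So for $0\le a\le\lambda$,

$$\lambda\,\xi(w_t/\lambda)\le\lambda-a+e^a\Lambda(w_t)/m+Z.$$

Take $a=\lambda-2\log\lambda$, and apply (a) with $e^\lambda\le2\tau t$.

(c) Let $\hat p_{ij}=\operatorname{softmax}(z_t(x_i))_j$. As functions of $\lambda$, define

$$h=\|w_t\|_\tau,\qquad\alpha=\frac\tau m\int_0^t\sum_i\sum_{j\ne y_i}\hat p_{ij}\,dt',\qquad I=\int_0^\lambda\alpha\,d\lambda'.$$

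Since $\frac d{dt}\langle w_t,v^\circ\rangle\ge\sum_i\sum_{j\ne y_i}\hat p_{ij}$, we have $\alpha\le\nu h$.

Put $u_{ij}=w_{t,y_i}(x_i)-w_{t,j}(x_i)$. Then $\frac d{dt}\frac12\|w_t\|^2=\sum_i\sum_{j\ne y_i}\hat p_{ij}u_{ij}$. From $\hat p_{ij}\le e^{2|z_0(x_i)|-u_{ij}}$ we get

$$\hat p_{ij}u_{ij}\le\lambda\hat p_{ij}+e^{2|z_0(x_i)|-\lambda}.$$

As $d\lambda/dt=\tau e^{-\lambda}$, this shows that $(h^2/2)'\le\lambda\alpha'+Z$. Integrating,

$$\tfrac12h^2\le\lambda\alpha-I+Z\lambda.\tag{13}$$

For $\lambda\ge\lambda_1$, (13) and the hypothesis give

$$(I/\lambda)'=(\lambda\alpha-I)/\lambda^2\ge\Gamma_0/2-Z/\lambda.$$

Hence $I/\lambda\ge\Gamma_0(\lambda-\lambda_1)/2-Z\log\lambda$. Substitute this and $\alpha\le\nu h$ into (13), and complete the square. ∎

**Theorem 4.3 (Logits estimate probabilities).** *Assume (1) and (4), and let $\lambda=\log(1+\sigma t)$. Then*

$$\mathbb E_X\big|\Pi(z_t/\lambda)-p\big|^2\to0\quad\text{in probability.}$$

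*The average training loss also tends to zero in probability. If $t\ge m$, then with probability tending to one the network reproduces every training label.*

**Proof.** Fix $\epsilon\in(0,1)$, and choose a polynomial $q$ with $\mathbb E_X|p-q|^2\le\epsilon$. By Lemma 3.1(c) and $L\ll m$, we have $\|q\|_\sigma\to0$. Take $\tau=\sigma$ and $v^\circ$ from (11). With probability at least $1-\epsilon-o(1)$, all of the following hold:

- $\nu^2\le\Gamma+2\epsilon\le3$;
- $Z\le C/\epsilon$;
- the error term in Lemma 4.1, with $M=4$, is at most $\epsilon$.

On this event, Lemma 4.2(a,b) gives a number $\lambda_1$, independent of $m$, such that $\|w_t/\lambda\|_\sigma\le4$ and $\xi(w_t/\lambda)\le\epsilon$ at all times with $\lambda\ge\lambda_1$. At all these times, (10) and Lemma 4.1 yield

$$\Gamma+\mathbb E_X|\Pi(w_t/\lambda)-p|^2\le\|w_t/\lambda\|_\sigma^2+4\epsilon.\tag{14}$$

So Lemma 4.2(c) applies with $\Gamma_0=(\Gamma-4\epsilon)_+$. At the chosen training time $\lambda\to\infty$, and hence $\|w_t/\lambda\|_\sigma\le\nu+\sqrt{7\epsilon}$ for large $m$. Returning to (14),

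$$\mathbb E_X|\Pi(w_t/\lambda)-p|^2\le C\sqrt\epsilon .$$

The first claim follows, because $\Pi$ is 1-Lipschitz and $\mathbb E_X|z_0/\lambda|^2=o_P(1)$.

By Lemma 4.2(a), $\Lambda(w_t)/m=O_P(\lambda^2/(\sigma t))=o_P(1)$. If $t\ge m$, then $\Lambda(w_t)=O_P(\log^2(\sigma m)/\sigma)=o_P(1)$. A total loss below $\log2$ leaves no training errors. ∎

## 5 Softmax Response as a Confidence-Rate Function

A calibrated softmax would need logits that encode $\log p$. Theorem 4.3 shows that overfitting produces logits that encode $\lambda p$ instead. The softmax values are then wrong, but much of their order is right. The theorem also suggests a second confidence-rate function, the *sparsemax response*

$$\mathrm{SpR}(x)=\max_j\Pi(z_t(x)/\lambda)_j,\qquad\lambda=\log(1+\sigma t).$$

**Theorem 5.1 (SR).** *Assume (1) and (4), and fix a coverage $c\in(0,1]$.*

*(a) SR tends to 1 wherever the most likely class is unique: $\mathbb E_X[(1-\mathrm{SR})\mathbf 1\{p_{(1)}>p_{(2)}\}]=o_P(1)$.*

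*(b) $R_{\mathrm{SR}}(c)\le(2-2/k)R^*(c)+o_P(1)$. In particular, $R_{\mathrm{SR}}(c)\to R^*(c)$ in probability when $k=2$.*

*(c) For every $k$, no smaller factor makes (b) true for all $p$ and $c$.*

*(d) $R_{\mathrm{SpR}}(c)\to R^*(c)$ in probability for every $k$.*

**Proof.** Let $q=\Pi(z_t/\lambda)$ and $\epsilon=\mathbb E_X|q-p|=o_P(1)$. The projection has the form $\Pi(u)_j=(u_j-\vartheta)_+$ for a scalar $\vartheta$. Hence $f(x)$ maximizes $q(x)$, and

$$q_{(1)}-q_{(2)}=\min\big\{1,(z_{t,(1)}-z_{t,(2)})/\lambda\big\}.$$

The log-odds $\log\frac{\mathrm{SR}}{1-\mathrm{SR}}$ is within $\log k$ of $z_{t,(1)}-z_{t,(2)}$. Define

$$\tilde\kappa=\min\Big\{1,\frac1\lambda\log\frac{\mathrm{SR}}{1-\mathrm{SR}}\Big\},\qquad G=p_{(1)}-p_{(2)}.$$

Then $\mathbb E_X|\tilde\kappa-G|\le\epsilon':=2\epsilon+(\log k)/\lambda$. Since $\lambda\to\infty$, this proves (a).

Let $g$ be the SR selection function of coverage $c$. As $\tilde\kappa$ is a nondecreasing function of SR, $g$ maximizes $\mathbb E_X[\tilde\kappa g]$ at that coverage. So for every $g'$ of coverage $c$,

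$$\mathbb E_X[(1-G)g]\le\mathbb E_X[(1-G)g']+\epsilon'.\tag{15}$$

Let $e^*=1-p_{(1)}$. We have $1-G=e^*+p_{(2)}$ and $e^*/(k-1)\le p_{(2)}\le e^*$, so

$$\frac k{k-1}\,e^*\le1-G\le2e^*.$$

The conditional error of $f$ is at most $e^*+2|q-p|$. Taking $g'$ optimal in (15),

$$cR_{\mathrm{SR}}(c)\le\mathbb E_X[e^*g]+2\epsilon\le\frac{k-1}k\big(2cR^*(c)+\epsilon'\big)+2\epsilon,$$

which is (b).

For (c), only $k\ge3$ needs proof. Choose $0<a\le1/4$ and $a<b<(2-2/k)a$. Split $\mathcal X$ into two sets of mass $1/2$. On the first let $p=(1-a,a,0,\dots,0)$, and on the second let $p=(1-b,\frac b{k-1},\dots,\frac b{k-1})$. The gap $G$ is strictly larger on the second set. By (15), at $c=1/2$ SR selects that set up to mass $o_P(1)$. Its risk tends to $b$, while $R^*(1/2)=a$.

For (d), the pair defined by $f$ and SpR is exactly optimal when the labels are drawn from $q$. Replacing $q$ by $p$ changes the risk of any pair of coverage $c$ by at most $\epsilon/c$. ∎

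The argument for (d) applies equally to the plug-in rule based on $q$ for any bounded loss, including top-5 error.

We can now address the goal of [8], which is a guaranteed risk with the largest possible coverage. Take an independent sample of size $m'$, and let $\epsilon=\sqrt{\log(4/\delta)/(2m')}$. For each threshold at a sample point, with ties broken at random, let $\hat\phi$ be the fraction of this sample that is accepted. Let $\hat e$ be the fraction that is accepted and misclassified. Given a target $r^*$, choose the threshold with the largest $\hat\phi$ subject to

$$\hat e+\epsilon\le r^*(\hat\phi-\epsilon).$$

If no threshold qualifies, reject everything and define the risk to be zero.

**Corollary 5.2.** *For every $P$, with probability at least $1-\delta$, the resulting risk is at most $r^*$ for all $r^*\in(0,1)$ at once. Suppose also that (1) and (4) hold, that $m'\to\infty$, and that $\delta$ and $r^*$ are fixed. With SpR, the coverage is at least $c-o_P(1)$ whenever $R^*(c)<r^*$. With SR, the same holds whenever $(2-2/k)R^*(c)<r^*$.*

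**Proof.** An empirical distribution function is uniformly within $\epsilon$ of its mean except with probability $2e^{-2m'\epsilon^2}$ [15]. Applying this to $\hat\phi$ and to $\hat e$ gives the first claim.

For the second, Theorem 5.1 shows that the threshold of true coverage $c$ has risk below $r^*$ by a fixed amount, with probability tending to one. It therefore passes the test with probability tending to one, as does the sample threshold that accepts the same sample points. The chosen threshold has at least its empirical coverage, and empirical coverages converge uniformly. ∎

## 6 Necessity of the Depth Condition

**Theorem 6.1.** *Let $\mu$ be uniform on the $d$-sphere with $d\ge2$, let $k=2$, and let $t\ge m$. For a sequence of depths $L\ge2$, the following are equivalent.*

*(i) $m^{1/d}\ll L\ll m$.*

*(ii) For every $p$ and every $c\in(0,1]$, $R_{\mathrm{SR}}(c)\to R^*(c)$ in probability.*

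*(iii) For every $p$, the error of $f$ converges in probability to the Bayes error.*

**Proof.** Theorem 5.1 with $s=d$ gives (i)⇒(ii), and taking $c=1$ gives (ii)⇒(iii). If (i) fails, then along a subsequence either $L\le Cm^{1/d}$ or $L\ge m/C$. We refute (iii) in each case.

**Case 1: $L\le Cm^{1/d}$.** Take $p\equiv(2/3,1/3)$. We show that the network predicts class 2 on a set whose measure does not vanish.

Apply Lemma 4.2 with $\tau=\sigma/\gamma\asymp L^2m^{-1/d}$, and with $v^\circ$ from (11) for $q=0$. Here $\gamma$ is bounded below, so $\nu=O_P(1)$. Also $\lambda=\log(1+\tau t)\to\infty$. Put $\psi=2(w_{t,1}-w_{t,2})/\lambda$. Parts (a) and (b) of the lemma give

$$L^2m^{-1/d}\|\psi\|^2=O_P(m),\tag{16}$$

and $\psi\le-1$ at all but $o_P(m)$ of the training points of class 2.

*A Sobolev bound.* The eigenvalue $\iota_j(n)$ of the kernel $\rho^n$ on spherical harmonics of degree $j$ is zero unless $n-j$ is even and nonnegative. In that case it is positive, and

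$$\frac{\iota_{j+2}(n)}{\iota_j(n)}=\frac{n-j}{n+j+d+1}$$

by the Funk–Hecke formula; see [2]. This ratio is at most $e^{-j/n}$, and (8) bounds $\iota_0(n)$ and $\iota_1(n)$. Hence $\iota_j(n)\le Cn^{-d/2}e^{-j^2/(8n)}$ for $j\ge4$.

Sum over dyadic ranges of $n$, using $T(N)\le CL^2/\sqrt N$. This shows that the $j$th eigenvalue of $K$ is at most $CL^2(1+j)^{-d-1}$. For $j<4$ the same bound follows from $K(1)=L+1$. With $\beta=(d+1)/2$, we conclude that

$$\|\psi\|_{H^\beta}^2\le CL^2\|\psi\|^2 .$$

Pull $\psi$ back to $[0,1]^d$ by a fixed smooth chart, and divide this cube into $\lfloor m^{1/d}\rfloor^d$ equal cells. Let $\psi_Q$ be the restriction to a cell $Q$, rescaled to the unit cube. Let $|\cdot|_\beta$ be the top-order Sobolev–Slobodeckij seminorm. Its square is superadditive over cells, and rescaling multiplies it by the side length to the power $2\beta-d=1$. By (16),

$$\sum_Q|\psi_Q|_\beta^2=O_P(m).\tag{17}$$

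*A local claim.* Fix disjoint closed balls $E_1,\dots,E_J$ inside the unit cube such that no nonzero polynomial of degree less than $\beta$ has a zero in each of them. Small balls around a set of interpolation nodes have this property. We claim that for each $M$ there is $\eta>0$ such that

$$|\varphi|_\beta\le M\ \text{ and }\ \min_{E_j}\varphi\le-1\text{ for all }j\quad\Longrightarrow\quad\operatorname{vol}\{\varphi\le-1/2\}\ge\eta.\tag{18}$$

Suppose instead that these volumes tend to zero along a sequence $\varphi_n$. By the Bramble–Hilbert lemma [6], there are polynomials $q_n$ of degree less than $\beta$ with $\|\varphi_n-q_n\|_{H^\beta}\le CM$. Since $\beta>d/2$, the differences $\varphi_n-q_n$ are precompact in the uniform norm.

If $q_n$ has a bounded subsequence, then a subsequence of $\varphi_n$ converges uniformly to a continuous function that is at most $-1$ somewhere. This contradicts the vanishing volumes. Otherwise, a subsequence of $\varphi_n/\|q_n\|_\infty$ converges uniformly to a nonzero polynomial of degree less than $\beta$. This polynomial is nonnegative on the cube, because the volumes vanish. It is also nonpositive at some point of each $E_j$. So it has a zero in each ball, a contradiction.

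*Counting cells.* Call a cell marked if its copy of every $E_j$ contains a training point of class 2. One draw gives a point of class 2 in a given copy with probability of order $1/m$. So the probability that a given cell is marked is bounded below. Changing one draw changes the number of marked cells by at most one. By the bounded differences inequality, at least $m/C$ cells are marked with probability tending to one.

Discard the $o_P(m)$ cells containing a training point of class 2 with $\psi>-1$. Discard also the cells with $|\psi_Q|_\beta>M$. By (17), for a large constant $M$, a constant fraction of the cells remain marked with probability at least $1/2$. On this event, (18) shows that $w_{t,1}-w_{t,2}\le-\lambda/4$ on a set of measure bounded below. Since $z_0/\lambda\to0$ in measure, the network predicts class 2 on all but $o_P(1)$ of that set. Thus (iii) fails.

**Case 2: $L\ge m/C$.** Let $\theta=2\pi/(20J)$, for a large integer $J$ to be chosen. Divide the sphere into $20J$ equal sectors according to the angle in the first two coordinates. Give class 2 to every twentieth sector and class 1 to the rest. The Bayes error is zero.

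Here $\gamma\to0$. Use (11) with the constant $q=(19/20,1/20)$, for which $\|q\|_\sigma^2\le\sigma/(ma_0)\to0$. With $\tau=\sigma$ this gives $\nu^2\le0.095+o_P(1)$. Let $v=w_t/\lambda$. Lemmas 4.1 and 4.2(a,b) yield

$$\|v\|_\sigma\le2\nu+o_P(1),\qquad\mathcal L(z_t/\lambda)\le0.19+o_P(1).\tag{19}$$

In particular, with probability tending to one, $\|v\|^2\le m/\sigma\le C$, where $C$ does not depend on $\theta$.

Let $O$ be the rotation by $\theta$ in the first two coordinates, and split the kernel at $N=\lceil1/\theta\rceil$. Lemma 3.1(b) gives

$$A(1)-A(\langle x,Ox\rangle)\le CN^{3/2}\theta^2,\qquad\sum_{n>N}a_nn^{-d/2}\le CN^{-1/2},$$

the second by summing over dyadic ranges. The reproducing property and (9) therefore imply

$$\mathbb E_X|v(X)-v(OX)|\le C\theta^{1/4}\|v\|.$$

Suppose that the error of $f$ is $o_P(1)$, and put $\psi=(z_{t,1}-z_{t,2})/\lambda$. Outside a set of measure $o_P(1)$, all of $x,Ox,\dots,O^{19}x$ are classified correctly. Both classes occur among these points, so

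$$|\psi(x)|\le\sum_{j=0}^{18}\big|\psi(O^{j+1}x)-\psi(O^jx)\big|.$$

For two classes, $\ell(u,y)\ge\max\{0,\frac14-|u_1-u_2|\}$. Hence

$$\mathcal L(z_t/\lambda)\ge\tfrac14-C\theta^{1/4}-o_P(1).$$

For small $\theta$ this contradicts (19). ∎

## 7 Concluding Remarks

For infinitely wide ReLU networks under (1) and (4), fitting the labels drives the softmax response to 1, yet SR still ranks instances by the gap between their two largest true class probabilities. This ranking is optimal for two classes and loses at most a factor $2-2/k$ in general. Projecting the rescaled logits onto the simplex removes that loss without retraining.

The results are asymptotic, and the width is sent to infinity first, so they do not describe networks that learn their features. We proved necessity of the depth condition only for two classes and uniform inputs, and the failure we exhibit occurs at full coverage. We have not tested the sparsemax response on real data.

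The main open question is whether a similar window of depths exists at realistic widths, or for convolutional and residual architectures. It would also be useful to find the best rates obtainable by tuning the depth, and to carry out the corresponding analysis for MC-dropout, the other confidence-rate function examined in [8].
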